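# Approximate Correlated Stackelberg Equilibrium with Many Followers in Perfect Information Games: Tight Quasi-Polynomial Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling, Kolter and Fang proposed learning the Enforceable Payoff Frontier (EPF) as the general-sum counterpart of a state value. With $k$ followers an EPF is a function of $k$ variables, and known algorithms for games given as graphs are exponential in $k$ or in the horizon. We show that neither exponential is needed if incentives may be violated by $\epsilon$.

Consider a perfect information game with chance, $m$ leaves and payoffs in $[0,1]$. We replace the EPF by a vector-valued function of the state and of a *committee* of $O(\epsilon^{-2}\log m)$ players. This function obeys a local Bellman equation. In acyclic games, any approximation with uniformly small Bellman loss yields an $\epsilon$-incentive compatible, $\epsilon$-optimal commitment.

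For games of expected length at most $H$, including discounted turn-based stochastic games, we compute such a commitment in time $\mathrm{poly}(|\mathsf G|,H)\cdot(k+1)^{O(\epsilon^{-2}\log m)}$. The same bound holds when followers must also be willing to carry out punishments. Under the Exponential Time Hypothesis, the exponent is nearly optimal for a small constant $\epsilon$. Unconditionally, and over a wide range of $k,m,\epsilon$, the number of bits in a committee is optimal up to a constant factor.

## 1 Introduction

Large zero-sum games are solved by approximating one number per state. Ling, Kolter and Fang (2023) asked what should play this role in general-sum games. For the Stackelberg extensive-form correlated equilibrium (SEFCE) with one follower, their answer was the EPF, which gives the leader's best payoff as a function of the payoff promised to the follower. They showed that every lossless summary of a state contains the EPF, and that an EPF learned with small Bellman loss gives a near-optimal commitment.

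This answer does not scale with the number of players. A leader facing $k$ followers has $k$ outstanding promises, and a grid of promises has size exponential in $k$. Working with histories instead is exponential in the horizon. The same obstacle arises in computing a welfare-optimal correlated equilibrium, which is the case of a leader who has no moves and receives the average payoff.

In this paper, we show that the leader need not record its promises. It keeps a small committee of players and acts to maximize their average payoff, plus a small entropy bonus. Whenever a follower is about to receive too little, a lottery may give that follower a randomly chosen seat. The evicted member is forgotten. Nevertheless, every promise is kept up to $\epsilon$ in expectation, however many followers there are and however deep the game is.

Specifically, for games with $m$ leaves and payoffs in $[0,1]$, we prove the following.

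1. In acyclic games, $O(\epsilon^{-2}\log m)$ seats suffice, and the guarantee survives function approximation (FA) and inexact punishment values (Theorem 1).
2. An $\epsilon$-optimal, $\epsilon$-incentive compatible commitment can be computed in time quasi-polynomial in the game and polynomial in its expected length, with or without credible punishments (Theorem 2).
3. When $k$ is well above the committee size, and $1/\epsilon$ and $\log k$ are at most a small power of $m$, some games force every such commitment to use as many bits as a committee, up to a constant factor (Theorem 3).
4. Quasi-polynomial time is necessary under the Exponential Time Hypothesis (ETH) (Theorem 4).

All proofs are in the Appendix.

## 2 Preliminaries and Notation

A perfect information game $\mathsf G$ is a finite rooted directed graph with states $\mathcal S$. The children of $s$ are $\mathcal C(s)$. Player $0$ is the leader and players $1,\dots,k$ are followers. There are $m\ge2$ leaves, and leaf $\ell$ pays $r_i(\ell)\in[0,1]$ to player $i$. Every other state belongs to a player or to chance, which gives each child a fixed positive probability. In algorithmic statements all numbers are rational and $|\mathsf G|$ is the input length. Throughout, $0<\epsilon<1$.

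The game has *horizon* $H\in\mathbb N$ if, from every state and however the players move, the expected number of moves before a leaf is at most $H$. We only consider games with finite $H$. An acyclic game of depth $D$ has horizon $D$.

This model includes $\gamma$-discounted turn-based stochastic games with stage rewards in $[0,1]$. After action $a$ in state $s$, stop with probability $1-\gamma$ at a leaf that pays the stage rewards of $(s,a)$. Then $m$ is the number of state-action pairs, $H=\lceil 2/(1-\gamma)\rceil$, and payoffs are normalized discounted sums.

### 2.1 Stackelberg Equilibrium with Many Followers

A *policy* chooses the leader's moves and recommends moves to followers when they act. It may depend on the history and on public random signals.

The *grim value* $\underline V_i(s)$ is the value for $i$, from $s$, of the zero-sum game against all other players. If $s$ belongs to follower $i$, the minimum required incentive for moving to $s'$ is
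$$\tau(s,s')=\max_{s''\in\mathcal C(s)\setminus\{s'\}}\underline V_i(s''),\qquad \max\emptyset=0.$$

**Definition 1.** A policy is *$\epsilon$-incentive compatible* ($\epsilon$-IC) if, whenever it recommends $s'$ at a state $s$ of follower $i$ during obedient play, the conditional expected payoff of $i$ is at least $\tau(s,s')-\epsilon$. The conditioning includes all past moves and signals. The SEFCE value $\mathsf{OPT}$ is the supremum of the leader's payoff over $0$-IC policies.

Definition 1 assumes that the other followers help to punish a deviator. The next notion drops this assumption.

**Definition 2.** A policy is *$\epsilon$-perfect* if, after any history and recommendation, including histories with disobedience, no follower can gain more than $\epsilon$ by any unilateral change of strategy. We write $\mathsf{OPT}^{\rm perf}$ for the supremum of the leader's payoff over $0$-perfect policies.

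Every $\epsilon$-perfect policy is $\epsilon$-IC. We use the standard fact that these games have subgame perfect equilibria, by backward induction or by the fixed point argument of Fink (1964). Hence $0$-perfect policies exist from every state.

A policy has *$M$ memory values* if, during obedient play, its next move and next memory value are drawn using only the current state and a current value in $\{1,\dots,M\}$. At chance states the update may also use chance's move.

### 2.2 Related Work

Frontier methods for game trees are due to Letchford and Conitzer (2010) and Bošanský et al. (2017). Zhang, Cheng and Conitzer (2023) compute an exact SEFCE in polynomial time in two-player acyclic games with chance. Gan et al. (2023) approximate two-dimensional value sets in principal-agent problems.

The closest work is that of Gan and Majumdar (2025), which follows the value-set methods of Murray and Gordon (2007) and MacDermed and Isbell (2009). They study the analogue of Definition 2 in discounted games, with the same two-sided approximation as ours. Their general algorithm is polynomial in $(\epsilon(1-\gamma))^{-(k+1)}$. For turn-based games they obtain time polynomial in $k$ when $\epsilon$ and $\gamma$ are constants, by adding a window of recent play to the state. To our knowledge, Theorem 2 is the first bound that is subexponential in both $k$ and the horizon. Their general algorithm also covers simultaneous moves, which we do not treat.

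We borrow several ideas:

- Raising a player's welfare weight when its constraint binds is the method of recursive contracts (Marcet and Marimon 2019). See arXiv:2511.20303 for its relation to lotteries.
- Sparse distributions give quasi-polynomial algorithms for one-shot games (Althöfer 1994; Lipton, Markakis and Mehta 2003; Aaronson, Impagliazzo and Moshkovitz 2014).
- Paying for the replacement of one sample by strong convexity comes from algorithmic stability (Bousquet and Elisseeff 2002).
- Our predicted vectors are successor features (Barreto et al. 2017), and our punishments have the form of Abreu (1988).
- The memory bound is in the spirit of Raz (2016).

What is new is the seat replacement rule, together with the proof that its errors do not accumulate.

## 3 Review: Enforceable Payoffs by Backward Induction

It is convenient to separate choices from constraints. Turn every player's state into a *choice state* of the leader. On each edge $(s,s')$ leaving a state of follower $i$, insert a *checkpoint* with label $(i,\tau(s,s'))$ and single child $s'$.

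More generally, a *checkpoint game* is any game made of choice states, chance states, labelled checkpoints and leaves. A policy is *$\epsilon$-feasible* if, on each arrival at a checkpoint $(i,\tau)$, the conditional expected payoff of $i$ is at least $\tau-\epsilon$. For the game just built, this is exactly $\epsilon$-IC.

Give each leaf a feature vector $\phi(\ell)\in\mathbb R^d$ such that each payoff $r_i$ is a linear function of the features. The unit vectors $\phi(\ell)=e_\ell$ always work. Let $\mathcal Y$ be the convex hull of the features, and use the seminorm
$$\|y\|=\max_{0\le i\le k}|r_i(y)|.$$

Let $K_s\subseteq\mathcal Y$ be the set of expected final features of $0$-feasible policies started at $s$. The EPF at $s$ is the upper boundary of the corresponding set of payoffs.

Signals are not needed to generate $K_s$. Averaging them out preserves the law of play and preserves feasibility. Conditioning on the first move therefore gives
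$$
K_s\subseteq\begin{cases}
\operatorname{conv}\bigcup_{s'\in\mathcal C(s)}K_{s'}&\text{at a choice state},\\
\sum_{s'\in\mathcal C(s)}p(s'\mid s)K_{s'}&\text{at a chance state},\\
K_{s'}\cap\{r_i\ge\tau\}&\text{at a checkpoint }(i,\tau)\text{ with child }s'.
\end{cases}\tag{1}
$$
These are the concave envelope, convolution and truncation of the one-follower algorithm.

## 4 Challenges in Handling Many Followers

**Sparsification errors add up.** By sampling, any weighting of the players can be replaced by an average of $O(\epsilon^{-2}\log m)$ players, changing each leaf's weighted payoff by at most $\epsilon$. But weights may change at every checkpoint. Sampling anew each time gives an error bound of $D\epsilon$, and correcting for this puts $D$ in the exponent.

**Weights do not determine promises.** Suppose the leader chooses between payoffs $(1,0)$ and $(0,1)$ and has promised the follower $1/2$. Equal weights support the optimal lottery, but they also support both pure actions. Knowing the optimal weighted value does not tell the leader how to keep its promise.

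**Small changes in weights can be costly.** In the same example, an arbitrarily small change of weights moves the follower's payoff from $0$ to $1$. Unbiased rounding of the weights then introduces a bias, because the resulting play is correlated with the rounding.

## 5 FA of Committee Values with Performance Guarantees

**Committees and scores.** Fix a *regularizer* $R:\mathcal Y\to[0,\Theta]$ such that, for every finitely supported random $Y\in\mathcal Y$,
$$\mathbb E R(Y)\ge R(\mathbb EY)+\tfrac12\mathbb E\|Y-\mathbb EY\|^2.\tag{2}$$
Two choices are useful.

- *Any game.* Take $\phi(\ell)=e_\ell$ and $R(y)=\ln m+\sum_\ell y_\ell\ln y_\ell$, with any $\Theta\ge\ln m$. The Jensen gap in (2) equals $\mathbb E\,\mathrm{KL}(Y\|\mathbb EY)$, so (2) follows from Pinsker's inequality.
- *Euclidean features.* If all $\phi(\ell)$ and all the linear functions $r_i$ have Euclidean norm at most $1$, take $R(y)=\frac12\|y\|_2^2$ and $\Theta=\frac12$.

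Consider an acyclic checkpoint game of depth $D$, and set
$$\alpha=\frac{\epsilon}{4\Theta},\qquad N=\Big\lceil\frac{32\Theta}{\epsilon^2}\Big\rceil,\qquad\sigma=\frac{3\epsilon}4,\qquad\xi=\frac{\epsilon}{16D(N+1)}.$$
A *committee* is a multiset $w=\{w_1,\dots,w_N\}$ of players, so there are $\binom{N+k}{k}\le(k+1)^N$ committees. We write $i^N$ when $i$ holds every seat. The committee's payoff and *score* are
$$r_w=\frac1N\sum_{j=1}^Nr_{w_j},\qquad f_w=r_w-\alpha R.$$

A *predictor*, such as a table or a neural network, assigns $y(s,w)\in\mathcal Y$ to each state and committee. At leaves we require $y(\ell,w)=\phi(\ell)$.

The predictor marks some states as *dead*, from the bottom up:

- A checkpoint $(i,\tau)$ with child $s'$ is dead if $s'$ is dead or $r_i(y(s',i^N))<\tau-\sigma$.
- A chance state is dead if some child is dead.
- A choice state is dead if all its children are dead.

All other states are *live*.

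**The backup.** At a live non-leaf state, Algorithm 1 draws a successor of the pair $(s,w)$.

> **Algorithm 1: One step from $(s,w)$**
>
> *Chance state.* Go to $(s',w)$, where $s'$ is drawn by chance.
>
> *Choice state.* Go to $(s',w)$ for a fixed live child $s'$ that maximizes $f_w(y(s',w))$ up to an error of $\xi$.
>
> *Checkpoint $(i,\tau)$ with child $s'$.*
> 1. Let $a=r_i(y(s',w))$. If $a\ge\tau-\sigma$, go to $(s',w)$.
> 2. Otherwise let $J=\{j:w_j\ne i\}$. Let $w^j$ be $w$ with seat $j$ given to $i$, and let $b=\frac1{|J|}\sum_{j\in J}r_i(y(s,w^j))$.
> 3. Set $q=\frac{\tau-\sigma-a}{b-a}$ if $b\ge\tau-\sigma$, and $q=1$ otherwise.
> 4. With probability $q$, go to $(s,w^j)$ for a uniform $j\in J$. Otherwise go to $(s',w)$.

The set $J$ in step 2 is nonempty because $s$ is live. Each replacement gives $i$ another seat, so play leaves a checkpoint after at most $N$ replacements.

The *target* $\hat y(s,w)$ is the expected prediction at the successor. The Bellman loss is
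$$L(s,w)=\max\big\{\|y(s,w)-\hat y(s,w)\|,\ f_w(\hat y(s,w))-f_w(y(s,w))\big\}.$$
The *induced policy* starts at the root with committee $0^N$ and repeats Algorithm 1. In the original game, a checkpoint's lotteries are held publicly just after the follower moves.

**Our guarantees.**

**Theorem 1 (FA Error).** *Let $\mathsf G$ be acyclic. Build its checkpoint game using thresholds $\tilde\tau$ with $\tau-\zeta\le\tilde\tau\le\tau$. If $L(s,w)\le\xi$ for all live non-leaf $s$ and all $w$, then the root is live, the induced policy is $(\epsilon+\zeta)$-IC, and the leader obtains at least $\mathsf{OPT}-\epsilon$.*

*A predictor with zero loss exists. Hence some $\epsilon$-IC policy with payoff at least $\mathsf{OPT}-\epsilon$ has $\binom{N+k}{k}$ memory values.*

The leader thus needs $O(\epsilon^{-2}\log m\log(k+1))$ bits in any acyclic game. With Euclidean features it needs $O(\epsilon^{-2}\log(k+1))$ bits, regardless of the size of the game or the dimension of the features. Depth affects only the required training accuracy $\xi$.

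Unlike the guarantee of Ling, Kolter and Fang, Theorem 1 needs no altruistic values, and it remains a comparison with $\mathsf{OPT}$ when grim values are inexact. The price is that incentives hold only approximately.

**Theorem 2 (Computation).** *Given a game $\mathsf G$, possibly with cycles, a horizon $H$ for it, and $\epsilon$, each of the following can be computed deterministically in time*
$$\mathrm{poly}(|\mathsf G|,H)\cdot(k+1)^{O(\epsilon^{-2}\log m)}:$$

*(a) a finite-memory $\epsilon$-IC policy with leader payoff at least $\mathsf{OPT}-\epsilon$;*

*(b) a finite-memory $\epsilon$-perfect policy with leader payoff at least $\mathsf{OPT}^{\rm perf}-\epsilon$.*

If the leader has no moves, part (b) computes a subgame perfect $\epsilon$-equilibrium with public randomization. Its average welfare can be made within $\epsilon$ of that of the best exact equilibrium of this kind.

## 6 Lower Bounds

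**Theorem 3 (Memory).** *There is a constant $c>0$ with the following property. Let $\epsilon\le c$ and $n=\epsilon^{-2}\ln m$, and suppose that $k\ge n/c$ and $n\ln k\le m^c$. Then there is an acyclic game with at most $k$ followers, $m+1$ leaves, depth $O(n)$ and $\mathsf{OPT}=\mathsf{OPT}^{\rm perf}=1$, in which every $\epsilon$-IC policy with leader payoff at least $1-\epsilon$ has at least $(k/n)^{cn}$ memory values.*

In this range, Theorem 1 uses at most $(e(1+k/N))^N=(k/n)^{O(n)}$ values. The worst-case memory for acyclic games is therefore
$$\Theta\Big(\frac{\log m}{\epsilon^2}\,\log\frac{k\epsilon^2}{\log m}\Big)\text{ bits}.$$
The lower bound also applies to the number of knots per state in any EPF representation whose policy moves from a knot to a lottery over the children's knots.

**Theorem 4 (Time).** *There is a constant $\epsilon_0>0$ such that, under ETH, distinguishing the following cases for acyclic games requires time $|\mathsf G|^{\tilde\Omega(\log|\mathsf G|)}$:*

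- *$\mathsf{OPT}=\mathsf{OPT}^{\rm perf}=1$;*
- *every $\epsilon_0$-IC policy gives the leader $0$.*

*Here $\tilde\Omega$ hides powers of $\log\log|\mathsf G|$. With $0$ in place of $\epsilon_0$, the problem is NP-hard.*

So for small constant $\epsilon$, the exponent in Theorem 2 is nearly optimal under ETH. Exact incentives cannot be had in that running time unless NP has quasi-polynomial algorithms.

## 7 Conclusion

Once incentives may be violated by $\epsilon$, acyclic perfect information games with any number of followers have a value function with a short argument and a local backup. It leads to a quasi-polynomial algorithm that also handles cycles and credible punishments, and the lower bounds show that little can be saved in time or memory.

Our results are theoretical. As in earlier work, the FA guarantee assumes uniformly small loss, and we do not show that training attains it. We leave simultaneous moves and private information open.

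## References

- Aaronson, S.; Impagliazzo, R.; Moshkovitz, D. 2014. AM with multiple Merlins. *CCC*. arXiv:1401.6848.
- Abreu, D. 1988. On the theory of infinitely repeated games with discounting. *Econometrica*.
- Althöfer, I. 1994. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*
- Barreto, A.; et al. 2017. Successor features for transfer in reinforcement learning. *NeurIPS*.
- Bošanský, B.; et al. 2017. Computation of Stackelberg equilibria of finite sequential games. *ACM TEAC*. arXiv:1507.07677.
- Bousquet, O.; Elisseeff, A. 2002. Stability and generalization. *JMLR*.
- Fink, A. M. 1964. Equilibrium in a stochastic $n$-person game. *J. Sci. Hiroshima Univ.*
- Gan, J.; Majumdar, R. 2025. Value-set iteration: Computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186.
- Gan, J.; Majumdar, R.; Mandal, D.; Radanovic, G. 2023. Stochastic principal-agent problems: Efficient computation and learning. arXiv:2306.03832.
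- Letchford, J.; Conitzer, V. 2010. Computing optimal strategies to commit to in extensive-form games. *EC*.
- Ling, C. K.; Kolter, J. Z.; Fang, F. 2023. Function approximation for solving Stackelberg equilibrium in large perfect information games. *AAAI*. arXiv:2212.14431.
- Lipton, R.; Markakis, E.; Mehta, A. 2003. Playing large games using simple strategies. *EC*.
- MacDermed, L.; Isbell, C. 2009. Solving stochastic games. *NeurIPS*.
- Marcet, A.; Marimon, R. 2019. Recursive contracts. *Econometrica*.
- Murray, C.; Gordon, G. 2007. Finding correlated equilibria in general sum stochastic games. Technical report, CMU.
- Raz, R. 2016. Fast learning requires good memory. *FOCS*.
- *Recursive contracts in non-convex environments.* 2025. arXiv:2511.20303.
- Zhang, H.; Cheng, Y.; Conitzer, V. 2023. Efficiently solving turn-taking stochastic games with extensive-form correlation. *EC*. arXiv:2412.16934.

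---

## A Proof of Theorem 1

### A.1 Preliminaries

Lemmas 1 and 2 hold in every acyclic checkpoint game, for every predictor whose loss is at most $\xi$ at all live non-leaf states.

Let $D(s)$ be the length of the longest path from $s$ to a leaf. Define the *height* $h(s,w)=(N+1)D(s)$, except that at a checkpoint of follower $i$ we subtract the number of seats held by $i$. Every step of Algorithm 1 lowers the height. Every pair at a child of $s$ is lower than every pair at $s$. Our parameters satisfy
$$h(s,w)\,\xi\le\frac\epsilon{16},\qquad \alpha\Theta+2h(s,w)\,\xi\le\frac{3\epsilon}8,\qquad\frac2{\alpha N}\le\frac\epsilon4.\tag{3}$$

### A.2 Replacement Errors Do Not Accumulate

**Lemma 1.** *If $y^*\in K_s$, then $s$ is live, and for every committee $w$,*
$$f_w(y(s,w))\ge r_w(y^*)-\alpha\Theta-2h(s,w)\,\xi.$$

*Proof.* We use induction on $h=h(s,w)$. At a leaf the claim follows from $R\le\Theta$.

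Otherwise put $\delta=\alpha\Theta+2(h-1)\xi\le3\epsilon/8$. All lower pairs satisfy the claim with error at most $\delta$. Since the loss is at most $\xi$, it suffices to show that $s$ is live and that $\hat y=\hat y(s,w)$ satisfies
$$f_w(\hat y)\ge r_w(y^*)-\delta-\xi.$$

**Case 1: chance.** By (1), $y^*=\sum_{s'}p(s'\mid s)y^*_{s'}$ with $y^*_{s'}\in K_{s'}$. So all children are live. By (2), $f_w$ is concave, and hence
$$f_w(\hat y)\ge\sum_{s'}p(s'\mid s)f_w(y(s',w))\ge r_w(y^*)-\delta.$$

**Case 2: choice.** By (1), some child $s'$ has a point $y'\in K_{s'}$ with $r_w(y')\ge r_w(y^*)$. That child is live and has score at least $r_w(y^*)-\delta$. The selected child's score is at most $\xi$ lower.

**Case 3: checkpoint $(i,\tau)$ with child $s'$.** By (1), $y^*\in K_{s'}$ and $r_i(y^*)\ge\tau$. So $s'$ is live, and since $R\ge0$,
$$r_i(y(s',i^N))\ge f_{i^N}(y(s',i^N))\ge\tau-\delta\ge\tau-\sigma.$$
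Thus $s$ is live. If $a\ge\tau-\sigma$, then $\hat y=y(s',w)$ and the induction hypothesis finishes the case.

Suppose $a<\tau-\sigma$. Write $y_0=y(s',w)$, $y_j=y(s,w^j)$ and $\lambda=q/|J|\in(0,1]$. Then
$$\hat y=(1-q)y_0+\lambda\sum_{j\in J}y_j,\qquad r_i(\hat y)=\min\{b,\tau-\sigma\}.\tag{4}$$
Define the linear functions $u_j=(r_{w_j}-r_i)/N$. They satisfy
$$f_w=f_{w^j}+u_j,\qquad\sum_{j\in J}u_j=r_w-r_i,\qquad|u_j(v)|\le\frac{2\|v\|}N.$$
Apply (2) to the mixture in (4), and drop the nonnegative squared term for $y_0$. This gives
$$f_w(\hat y)\ge(1-q)f_w(y_0)+\lambda\sum_{j\in J}\Big[f_{w^j}(y_j)+u_j(y_j)+\frac\alpha2\|y_j-\hat y\|^2\Big].\tag{5}$$
Since $\frac\alpha2t^2-\frac2Nt\ge-\frac2{\alpha N^2}$ for all $t$, we have
$$u_j(y_j)+\frac\alpha2\|y_j-\hat y\|^2\ge u_j(\hat y)-\frac2{\alpha N^2}.$$
The induction hypothesis at $(s',w)$ and at $(s,w^j)$ gives
$$f_w(y_0)\ge r_w(y^*)-\delta,\qquad f_{w^j}(y_j)\ge r_w(y^*)-u_j(y^*)-\delta.$$
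Let $\Delta=f_w(\hat y)-r_w(y^*)+\delta$. Substituting into (5) and using $|J|\le N$,
$$\Delta\ge\lambda\Big[r_w(\hat y)-r_w(y^*)+r_i(y^*)-r_i(\hat y)-\frac2{\alpha N}\Big].$$
Now $r_w(\hat y)-r_w(y^*)\ge\Delta-\delta$ because $R\ge0$. Also $r_i(y^*)-r_i(\hat y)\ge\sigma$ by (4). With (3), we obtain
$$\Delta\ge\lambda\Big[\Delta-\delta+\sigma-\frac2{\alpha N}\Big]\ge\lambda\Delta+\frac{\lambda\epsilon}8.$$
If $\Delta<0$, then $\lambda\Delta\ge\Delta$, and the last display gives $\Delta>\Delta$. Hence $\Delta\ge0$. ∎

The last display is the reason depth does not matter. The cost of a replacement is proportional to its probability, and so is the gain from the slack $\sigma$. The gain covers the cost at each checkpoint separately.

### A.3 Promises Are Kept

For live $s$, let $x(s,w)$ be the true expected final feature when Algorithm 1 is repeated from $(s,w)$. This process visits only live states.

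**Lemma 2.** *For live $s$, we have $\|x(s,w)-y(s,w)\|\le\epsilon/16$. If $s$ is a live checkpoint $(i,\tau)$, then $r_i(x(s,w))\ge\tau-\epsilon$.*

*Proof.* The vectors $x(s,w)$ and $\hat y(s,w)$ are averages of $x$ and of $y$ over the same successor distribution. Induction on the height gives $\|x(s,w)-y(s,w)\|\le h(s,w)\xi\le\epsilon/16$.

At a checkpoint, let $t$ be the number of seats not held by $i$. We claim that
$$r_i(y(s,w))\ge\tau-\sigma-(t+1)\xi.$$
If $a\ge\tau-\sigma$, which includes the case $t=0$, this follows from the loss bound. Otherwise induction on $t$ gives $b\ge\tau-\sigma-t\xi$, and the claim follows from (4) and the loss bound.

Since $(N+1)\xi\le\epsilon/16$, we conclude that $r_i(x(s,w))\ge\tau-\sigma-\epsilon/8\ge\tau-\epsilon$. ∎

### A.4 Completing the Proof

If the root is live, Lemma 2 shows that the induced policy is $\epsilon$-feasible. If $y^*\in K_{\rm root}$, then the root is live, and the two lemmas give
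$$r_0(x(\mathrm{root},0^N))\ge r_0(y^*)-\frac{3\epsilon}8-\frac\epsilon{16}\ge r_0(y^*)-\epsilon.\tag{6}$$

Because $\tilde\tau\le\tau$, every $0$-IC policy is $0$-feasible. So $K_{\rm root}\ne\emptyset$, and the leader obtains at least $\mathsf{OPT}-\epsilon$. Because $\tilde\tau\ge\tau-\zeta$, the induced policy is $(\epsilon+\zeta)$-IC.

Finally, setting $y=\hat y$ in order of increasing height gives zero loss. The induced policy remembers only its committee. ∎

## B Proof of Theorem 2

### B.1 Checkpoint Games with Cycles

**Lemma 3.** *There is an algorithm that takes a checkpoint game with horizon $H$, runs within the time bound of Theorem 2, and either returns a finite-memory $\epsilon$-feasible policy or reports failure. It fails only if $K_{\rm root}=\emptyset$. A returned policy gives the leader at least $r_0(y^*)-\epsilon$ for every $y^*\in K_{\rm root}$.*

*Proof.* Use the entropy regularizer with $\Theta=\lceil\log_2m\rceil$.

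**A packing bound.** Let $\nu=\lceil32\epsilon^{-2}\ln(4(k+1))\rceil$ and $Q=m^\nu$. By Hoeffding's inequality and a union bound over players, each $y\in\mathcal Y$ is within $\epsilon/8$ of an average of $\nu$ leaf features. So a subset of $\mathcal Y$ whose pairwise distances exceed $\epsilon/4$ has at most $Q$ points.

**Unrolling.** Let $T=2H(|\mathcal S|Q+1)$. Make a copy $(s,t)$ of each non-leaf state at each *level* $0\le t\le T$. For $t\ge1$, the copy has the type of $s$, and its non-leaf children are at level $t-1$. The copy $(s,0)$ is a choice among all $m$ leaves. The new root is $(\mathrm{root},T)$.

We have $K_s\subseteq K_{(s,t)}$. Indeed, one can follow a feasible policy for $t$ moves and then draw a leaf from its conditional distribution, which preserves all conditional expectations.

Fill in a table for this acyclic game by increasing height, with accuracy $\epsilon/2$ in place of $\epsilon$. Evaluate scores to within $\xi/2$, and round each target to a distribution with $O(\log(m/\xi))$ bits per entry. An $\ell_1$ error $\eta\le1/2$ changes payoffs by at most $\eta$ and entropy by at most $\eta\ln(m/\eta)$. So the loss is at most $\xi$.

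If the new root is dead, report failure. This is correct by Lemma 1. Otherwise compute the exact expectations $x(s,t,w)$ at all live triples. This is a rational linear system, solvable in time polynomial in the size of the table.

**Finding a closed level.** Call level $t$ *closed* if every live triple $(s,t,w)$ has a live partner $(s,t',w')$ such that
$$t+2H\le t'\le T,\qquad\|x(s,t,w)-x(s,t',w')\|\le\epsilon/4.$$
One of the levels $0,2H,\dots,2H|\mathcal S|Q$ is closed. If not, pick a triple without a partner from each of them. More than $Q$ of these triples share a state, and their vectors are pairwise more than $\epsilon/4$ apart. This contradicts the packing bound.

**The policy.** Fix such a closed level $t$. Run the induced policy from level $T$. On each arrival at level $t$, immediately replace the current triple by a fixed partner. This *jump* changes only the memory. No step is ever taken from level $0$, so we have a policy for the original game.

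Consecutive jumps are at least $2H$ moves apart. By Markov's inequality, from any point play survives $2H$ more moves with probability at most $1/2$. So the expected number of future jumps is always at most $2$.

Apart from jumps, the vector $x$ of the current triple is a bounded martingale. It ends at the feature of the final leaf, and each jump moves it by at most $\epsilon/4$. Hence the true conditional expectation of the final feature is always within $\epsilon/2$ of the current $x$. Lemma 2 and (6), at accuracy $\epsilon/2$, now give both guarantees.

The running time is polynomial in the input size and in $T(k+1)^N$, which is within the stated bound. ∎

### B.2 Part (a)

Run $t$ rounds of zero-sum value iteration, starting from $0$ at non-leaf states. This underestimates each grim value by at most $2^{-\lfloor t/2H\rfloor}$, which bounds the probability that play lasts longer than $t$ moves. So thresholds with $\tau-\epsilon/2\le\tilde\tau\le\tau$ can be computed in time polynomial in $|\mathsf G|$, $H$ and $\log(1/\epsilon)$.

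The resulting checkpoint game has horizon $2H$, and every $0$-IC policy is $0$-feasible in it. Apply Lemma 3 with accuracy $\epsilon/2$. ∎

### B.3 Part (b)

The difficulty is that a punished follower may deviate repeatedly and gain $\epsilon$ each time. We prevent this by adding to the state a finely discretized cap on that follower's payoff.

First replace each chance move by a tree of binary chance moves. This multiplies the horizon by at most $|\mathcal S|$, and we write $H$ for the new horizon. Incentives are unchanged, because no follower moves inside such a tree and any signals drawn there can be drawn afterwards. Let $\rho=1/\lceil6H/\epsilon\rceil$ and $Z=\{0,\rho,\dots,1\}$.

Let $v_i^*(s)$ be the infimum of $i$'s payoff over $0$-perfect policies from $s$. We maintain estimates $v\le v^*$. They equal $r_i$ at leaves and start at $0$ elsewhere. Let $\tau^v$ be defined like $\tau$, with $v$ in place of $\underline V$.

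After a deviation, a $0$-perfect policy continues as a $0$-perfect policy. Its obedient play is therefore $0$-feasible for the thresholds $\tau^v$.

**Capped games.** For a follower $i$, define a checkpoint game whose choice states are pairs $(s,z)$, with $s$ a non-leaf state and $z\in Z$ a *cap*. At $(s,z)$, consider the polytope of lotteries over $(s',z')\in\mathcal C(s)\times Z$ satisfying:

1. $\mathbb Ez'\le z+\rho$.
2. If $s$ is a chance state, then $s'$ has chance's distribution.
3. If $s$ belongs to $i$, then $z'\ge\tau^v(s,s')$ on the support.
4. If $s'$ is a leaf, then $z'\ge r_i(s')$ on the support.

The leader chooses a vertex of this polytope, and a chance state draws from it. Play proceeds to $(s',z')$, or to the leaf $s'$. If $s$ belongs to a follower $j$, it passes through a checkpoint $(j,\tau^v(s,s'))$ on the way. If the polytope is empty, the only option is a checkpoint with threshold $2$ leading to a leaf, which no $\epsilon$-feasible policy visits.

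Each vertex has support at most three. So the capped game has polynomial size, horizon $3H$ and the same $m$ leaves. Its $\epsilon$-feasible policies are policies of $\mathsf G$, with vertices and caps as public signals.

*Claim.* If a $0$-perfect policy from $s$ pays $i$ at most $z$, then $K_{(s,z)}\ne\emptyset$.

To see this, take that policy's obedient play with signals averaged out. After every move, set the cap to $i$'s conditional expected payoff, rounded up to $Z$. Conditions 1–4 hold. Implement each lottery as a mixture of vertices, and let later play ignore which vertex was used. Conditional payoffs at checkpoints are unchanged, which proves the claim.

**Computing punishments.** For each follower $i$ and non-leaf $s$, apply Lemma 3 with accuracy $\epsilon/2$ to the capped game rooted at $(s,z)$, where $z=\min\{1,v_i(s)+\rho\}$.

If a call fails, the claim shows that $z<1$ and $v_i^*(s)\ge z$. In that case raise $v_i(s)$ by $\rho$ and restart all calls. This preserves $v\le v^*$ and happens at most $k|\mathcal S|/\rho$ times.

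We end with a policy $\pi_{i,s}$ for every $i$ and $s$, all built from the same $v$. One more call, on the uncapped checkpoint game with thresholds $\tau^v$, gives an $\epsilon/2$-feasible policy $\pi_0$ with leader payoff at least $\mathsf{OPT}^{\rm perf}-\epsilon/2$.

The final policy starts with $\pi_0$. Whenever a follower $i$ disobeys by moving to a non-leaf $s''$, it starts $\pi_{i,s''}$ afresh.

**Incentives.** Suppose $i$ has just deviated to $s''$. Let $i$ play arbitrarily from then on, while the others obey. The cap starts at no more than $v_i(s'')+\rho$. After a deviation to a leaf $\ell$, we take the cap to be $r_i(\ell)=v_i(\ell)$.

By condition 1, each lottery raises the cap by at most $\rho$ in expectation. Suppose a lottery at $u$ yields $(u',z')$ and $i$ moves to $u''\ne u'$. By condition 3, the new cap is at most
$$v_i(u'')+\rho\le\tau^v(u,u')+\rho\le z'+\rho.$$
So the cap rises by at most $2\rho$ per move in expectation. By condition 4, the final cap is at least $i$'s payoff. Hence $i$ obtains at most
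$$v_i(s'')+\rho+2\rho H\le v_i(s'')+\epsilon/2.$$

Now take any history, any follower and any alternative strategy, and condition on the first subsequent disobedience. Let $(s,s')$ be the move recommended at that point. Disobeying yields at most $\tau^v(s,s')+\epsilon/2$. Obeying forever yields at least $\tau^v(s,s')-\epsilon/2$, whichever component policy is running. The gain is therefore at most $\epsilon$. ∎

## C Proof of Theorem 3

### C.1 A Random Payoff Matrix

Set
$$P=2^{14},\qquad\kappa=P^{-2},\qquad T=\Big\lfloor\frac n{128P}\Big\rfloor,\qquad g=\Big\lfloor\frac k{PT}\Big\rfloor.$$
We take $c$ sufficiently small in terms of $P$. The hypotheses then force $m$ and $n$ to be as large as we need. In particular, $T\ge n/(256P)$ and $g\ge k/n\ge1/c$.

Form $PT$ disjoint *groups* of $g$ followers each. Arrange the groups in $P$ consecutive *blocks* of $T$ groups. Call $y\in\mathbb R^m_{\ge0}$ *light* if its entries sum to at most $1$ and each is at most $m^{-\kappa}$.

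**Lemma 4.** *There is a $\pm1$ matrix $A$, with one row per follower and $m$ columns, such that:*

1. *For every set $I$ with one follower from each group, some distribution $y$ has $(Ay)_i\ge4\epsilon$ for all $i\in I$.*
2. *For every light $y$ and every set $I$ of at most $\lceil256n\rceil$ followers, $\|(Ay)_I\|_2\le4\epsilon\sqrt n$.*
3. *The average of each column over the rows of each block lies in $[-\epsilon/4,\epsilon/4]$.*

*Proof.* Draw the entries independently and uniformly. We show that each property fails with probability less than $1/3$.

*Property 1.* Fix $I$, and give column $o$ the weight $W_o=\prod_{i\in I}(1+8\epsilon A_{io})>0$. For $i\in I$,
$$\mathbb EW_o=1,\qquad\mathbb E[W_oA_{io}]=8\epsilon,\qquad\mathbb EW_o^2=(1+64\epsilon^2)^{PT}\le\sqrt m.$$
Over a batch of $b=\lfloor m^{3/4}\rfloor$ columns, the sum $\sum_oW_o(A_{io}-4\epsilon)$ has mean $4\epsilon b$ and variance at most $4b\sqrt m$. By Chebyshev's inequality, the probability that it is nonpositive for some $i\in I$ is at most
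$$\frac{PT\sqrt m}{4\epsilon^2b}\le\frac{n^2\sqrt m}b\le\frac12.$$
If all these sums are positive, normalizing the batch's weights gives the required $y$.

There are $\lfloor m^{1/4}\rfloor$ disjoint batches, so $I$ fails with probability at most $2^{-\lfloor m^{1/4}\rfloor}$. A union bound over the at most $k^n\le\exp(m^c)$ sets $I$ suffices.

*Property 2.* For each $I$, fix a $\frac12$-net of the unit sphere of $\mathbb R^I$ with at most $5^{|I|}$ points. For a net point $v$, call column $o$ *bad* if $\sum_{i\in I}v_iA_{io}>\sqrt{2\ln m}$. By Hoeffding's inequality, each column is bad with probability at most $1/m$, independently.

The probability of at least $b'=\lceil m^{\kappa/2}\rceil$ bad columns is thus at most $1/b'!$. There are at most $(10k)^{\lceil256n\rceil}=\exp(O(m^c))$ pairs $(I,v)$. So with probability above $2/3$, no pair has that many bad columns. In that case, for every light $y$,
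$$v\cdot(Ay)_I\le\sqrt{2\ln m}+b'm^{-\kappa}\sqrt{|I|}\le2\sqrt{\ln m}.$$
The Euclidean norm is at most twice the maximum over the net, and $4\sqrt{\ln m}=4\epsilon\sqrt n$.

*Property 3.* By Hoeffding's inequality, the failure probability is at most $2Pm\exp(-Tg\epsilon^2/32)$. This is small because $Tg\epsilon^2\ge\ln m/(256Pc)$. ∎

By Property 2, for every light $y$ the set $B(y)=\{i:(Ay)_i>\epsilon/4\}$ has at most $256n$ elements.

### C.2 The Game

In each round $t=1,\dots,PT$, a single chance state selects a uniform follower $i_t$ from group $t$. That follower either *stays*, which starts the next round, or *exits*. The exit leaf pays $\frac12+2\epsilon$ to every follower and $0$ to the leader.

After the last round, the leader picks a column $o$. This pays the leader $1$ and pays follower $i$ the amount $(1+A_{io})/2$.

By Property 1, the leader can always recommend staying and then give each selected follower at least $\frac12+2\epsilon$ in expectation. Disobedience ends the game, so $\mathsf{OPT}=\mathsf{OPT}^{\rm perf}=1$.

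Suppose that an $\epsilon$-IC policy with $M<(k/n)^{cn}$ memory values has exit probability at most $\epsilon$. Regard all the $i_t$ as drawn in advance and revealed in their rounds. Let $o$ be the final leaf, and put $A_{i,\mathrm{exit}}=0$. Averaging the incentive constraints of round $t$ gives
$$\tfrac12\mathbb EA_{i_to}+2\epsilon\Pr[\text{exit}]\ge\epsilon\Pr[\text{stay in round }t]\ge\epsilon(1-\epsilon).$$
Hence $\mathbb EA_{i_to}\ge2\epsilon-6\epsilon^2\ge3\epsilon/2$. For block $p$, define $S_p(o')=\frac1T\sum_{t\in\text{block }p}A_{i_to'}$. Then
$$\mathbb ES_p(o)\ge3\epsilon/2\qquad\text{for every }p.\tag{7}$$

There is a unique state at the end of block $p$. Given the memory value there, $o$ is independent of the past. Let $F_p$ be the set of columns whose conditional probability exceeds $m^{-\kappa}$, so that $|F_p|\le m^\kappa$. Let $y_p$ be the vector of conditional probabilities of the columns, with the entries in $F_p$ set to zero. If an exit has already occurred, put $F_p=\emptyset$ and $y_p=0$. The vector $y_p$ is light and takes at most $M$ nonzero values.

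### C.3 Unlikely Columns Contribute Little

Let $X_p$ be the number of selected followers of block $p$ that lie in $B(y_p)$. Conditional independence, the Cauchy–Schwarz inequality and Property 2 give
$$\mathbb E\big[S_p(o)\mathbf 1\{o\notin F_p\}\big]=\mathbb E\Big[\frac1T\sum_{t\in\text{block }p}(Ay_p)_{i_t}\Big]\le\frac\epsilon4+\frac{4\epsilon\sqrt n}T\sqrt{\mathbb EX_p}.\tag{8}$$

For a *fixed* light $y$, the corresponding count $X$ is a sum of independent indicators with mean at most $256n/g$. So $\mathbb E\,g^{X/2}\le\exp(256n/\sqrt g)$. Summing over the possible nonzero values of $y_p$ and applying Jensen's inequality,
$$\mathbb EX_p\le\frac{2(\ln M+256n/\sqrt g)}{\ln g}\le(2c+512\sqrt c)\,n.$$
The last term of (8) is therefore at most $1024P\epsilon\,(2c+512\sqrt c)^{1/2}\le\epsilon/4$. Combining with (7) and summing over blocks,
$$\sum_{p=1}^P\mathbb E\big[S_p(o)\mathbf 1\{o\in F_p\}\big]\ge P\epsilon.\tag{9}$$

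### C.4 Likely Columns Cannot Serve Every Block

Let $\Lambda_p=\bigcup_{p'<p}F_{p'}$. This set has at most $Pm^\kappa$ elements and is independent of the followers selected in block $p$. Separate the first block with $o\in F_p$ from the later ones. This gives the pointwise bound
$$\sum_pS_p(o)\mathbf 1\{o\in F_p\}\le\max_{p,o'}|S_p(o')|+\sum_p\max_{o'\in\Lambda_p}|S_p(o')|.$$

For fixed $p$ and $o'$, the variable $S_p(o')$ is an average of $T$ independent $\pm1$ variables. By Property 3, its mean is at most $\epsilon/4$ in absolute value. The expected maximum of the absolute values of $L$ such averages is at most $\epsilon/4+\sqrt{2\ln(2L)/T}$.

We may assume $2P\le m^\kappa$. Taking $L=Pm$ bounds the expectation of the first maximum by $\epsilon/4+32\sqrt P\epsilon$. Conditioning on $\Lambda_p$ and taking $L\le Pm^\kappa$ bounds each of the others by $\epsilon/4+32\sqrt{\kappa P}\,\epsilon=\epsilon/2$.

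The left side of (9) is thus at most
$$\big(\tfrac14+32\sqrt P+\tfrac P2\big)\epsilon=\big(\tfrac14+\tfrac{3P}4\big)\epsilon<P\epsilon,$$
a contradiction. ∎

## D Proof of Theorem 4

A *free game* consists of finite sets $X,Y,A,B$ and a table $V:X\times Y\times A\times B\to[0,1]$. Its value is
$$\omega=\max_{a:X\to A,\ b:Y\to B}\ \mathbb E_{x,y}V(x,y,a(x),b(y)),$$
where $x$ and $y$ are independent and uniform.

We use Theorem 6 of Aaronson, Impagliazzo and Moshkovitz (2014), with the perfect completeness stated there. For some constant $\eta>0$, a 3SAT instance of size $n$ can be mapped in time $2^{\tilde O(\sqrt n)}$ to a free game of size $2^{\tilde O(\sqrt n)}$. The value is $1$ if the instance is satisfiable and at most $1-\eta$ otherwise.

**The reduction.** Given a free game, create one follower for each pair $(x,a)\in X\times A$.

For each $x\in X$ in turn, the leader picks $a_x\in A$, and follower $(x,a_x)$ stays or exits. An exit ends the game, paying $1$ to that follower and $0$ to everyone else. Staying leads to a single state for the next round.

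After the last round, chance draws a uniform $y\in Y$ and the leader picks $b\in B$. The leaf $(y,b)$ pays the leader $1$ and pays follower $(x,a)$ the amount $V(x,y,a,b)$. This game is acyclic, and its size is polynomial in that of the free game.

**Completeness.** If $\omega=1$, the leader plays optimal answer functions and always recommends staying. Every follower who acts receives $1$. So $\mathsf{OPT}=\mathsf{OPT}^{\rm perf}=1$.

**Soundness.** Let $\epsilon\ge0$, and suppose an $\epsilon$-IC policy gives the leader a positive payoff. Then the event $E$ that nobody exits has positive probability.

The threshold for staying is $1$, and a follower who stays receives $0$ if a later follower exits. So for every $x$,
$$\mathbb E\big[V(x,y,a_x,b)\mathbf 1_E\big]\ge(1-\epsilon)\Pr[\text{stay in round }x]\ge(1-\epsilon)\Pr[E].$$
The event $E$ and all the answers $a_x$ are determined before $y$ is drawn. Hence the average of the left side over $x$ is at most $\omega\Pr[E]$. It follows that $\omega\ge1-\epsilon$.

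**Consequences.** Take $\epsilon_0=\eta/2$. Satisfiable and unsatisfiable instances map to the two cases of the theorem, with $\log|\mathsf G|=\tilde O(\sqrt n)$. For a sufficiently large constant $C$, an algorithm with running time $\exp(\log^2|\mathsf G|/(\log\log|\mathsf G|)^C)$ would solve 3SAT in time $2^{o(n)}$, contradicting ETH.

With $\epsilon=0$, the same reduction decides whether $\omega=1$. That problem is NP-hard by reduction from 3-colouring. Let the questions be vertices and the answers be colours, and reject exactly when equal vertices receive different colours or adjacent vertices receive the same colour. ∎
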